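# Second Order Risk Expansions for Linear Functionals of the Grenander Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mean squared error of the Grenander plug-in estimator of $\int h\,dP$ is compared with that of the sample mean of $h$. The density of $P$ is assumed to be positive on $[0,1]$, with a negative Lipschitz derivative. For every square integrable $h$ with finite limits at $0$ and $1$, the difference of the two risks is asymptotically a squared bias term $n^{-4/3}b(h)^2$ minus a quadratic form of order $n^{-1}\omega(h,n^{-1/3})^2$, where $\omega$ is the $L^2$-modulus of continuity. Both terms are identified. On the Besov classes for which Nickl (2008) proved uniform central limit theorems, the sample mean is eventually the better estimator unless $b(h)=0$. If instead $\omega(h,r)/\sqrt r\to\infty$ as $r\to0$, the Grenander estimator is eventually better. It is also eventually better for the probability of every Borel set that is not, up to a null set, a finite union of intervals.

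*MSC 2020 subject classification:* Primary: 62G07, 62G20

*Key words and phrases:* NPMLE, deficiency, modulus of continuity, Besov classes.

## 1 Introduction

Consider a sample $X_1,\dots,X_n$ from a law $P$ on $[0,1]$ with distribution function $F$ and decreasing density $f$. Write $P_n$ for the empirical measure, $F_n$ for its distribution function and $\hat F_n$ for the least concave majorant of $F_n$. The left derivative $f_n$ of $\hat F_n$ is the maximum likelihood estimator of Grenander (1956), and $\hat P_n$ will denote the law with density $f_n$. For smooth, strictly decreasing $f$, Kiefer and Wolfowitz (1976) showed that

$$\|\hat F_n-F_n\|_\infty=O_{a.s.}\big((\log n/n)^{2/3}\big).$$

Nickl (2008) deduced that $\hat P_n-P_n$ is $o_P(n^{-1/2})$ uniformly over Besov classes which are Donsker, all of which have smoothness at least $1/2$ in $L^2$. He also observed that $\hat P_n$ improves on $P_n$ by being consistent in total variation. Further first order results for functionals of $f_n$ are due to Jankowski (2014), Söhl (2015) and Mukherjee and Sen (2019).

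These theorems do not say which of $\hat P_nh=\int hf_n$ and $P_nh$ is the better estimator of $Ph$. In this article we ask for which $h$ it pays to use the monotonicity of $f$, that is, we study

$$R_n(h)=E(\hat P_nh-Ph)^2-E(P_nh-Ph)^2 .$$

We assume that $f$ is positive with a negative Lipschitz derivative. For every $h\in L^2$ with finite limits at the endpoints we prove that, to leading order,

$$R_n(h)\approx n^{-4/3}b(h)^2-n^{-1}\mathcal E_n(h).\tag{1}$$

Here $b$ is a linear functional, and $\mathcal E_n$ is a quadratic form equivalent to the squared $L^2$-modulus of continuity at scale $n^{-1/3}$. The two terms balance at smoothness $1/2$. The Grenander estimator therefore gains nothing at order $n^{-4/3}$ on the Besov classes above, and typically loses there. It gains on rougher functions.

The closest earlier work concerns $\hat F_n-F_n$. Its local limit law was found by Wang (1994) and Kulikov and Lopuhaä (2006), and the constant $b(h)$ is implicit, for continuously differentiable $h$, in the central limit theorems of Kulikov and Lopuhaä (2008). These results do not determine $R_n(h)$, which also involves the covariance of $(\hat P_n-P_n)h$ with $P_nh$, and they do not reach rough $h$. For ordered normal means, Lee (1981) showed that isotonization reduces the risk of each coordinate, while Fernández, Rueda and Salvador (1999) showed that restricted estimators can lose on other linear functions. For kernel smoothing of $F_n$, see Reiss (1981).

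The proof of (1) requires a sharp bound on $Ef_n-f$. In isotonic regression, Banerjee, Durot and Sen (2019) bounded the bias by $n^{-7/15+\theta}$ for every $\theta>0$. Dai, Song, Barber and Raskutti (2020) obtained $n^{-2/3}$ up to logarithms, and raised the question for the Grenander estimator. We obtain what is needed from an exact integration by parts in the positions of the observations, in the spirit of the use of Stein's identity by Meyer and Woodroofe (2000). The variance is then computed by following the mass that one additional observation contributes to $nf_n$.

## 2 Main Results

We write $\mu h=\int h\,d\mu$ for integrals, $\|\cdot\|_p$ for the norm of $L^p=L^p([0,1])$, and $\Pr$ for the underlying probability. We set $\varepsilon=\varepsilon_n=n^{-1/3}$ and

$$\omega(h,r)=\sup_{0<z\le r}\Big(\int_0^{1-z}(h(x+z)-h(x))^2dx\Big)^{1/2}.$$

For the Besov spaces $B^s_{pq}$ on $[0,1]$ we refer to Triebel (1983). If $0<s<1$, then $h\in L^2$ belongs to $B^s_{2\infty}$ exactly when $\omega(h,r)=O(r^s)$. The following condition is in force throughout.

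**Condition 1** *The density $f$ is positive on $[0,1]$, and $f'$ is Lipschitz and strictly negative on $[0,1]$.*

Let $W$ be a two-sided standard Brownian motion and $V$ the least concave majorant of $W(u)-u^2$. Put

$$\zeta(u)=V(u)-W(u)+u^2,\qquad S(u)=V'(u)+2u,\qquad \rho(u)=\operatorname{Cov}(S(0),S(u)),$$

where $V'$ is the left derivative. Taking concave majorants commutes with adding affine functions, so $\zeta$ and $S$ are stationary (cf. Groeneboom (1989)). Moreover $\zeta(0)\geq \max\{0,(W(1)+W(-1))/2-1\}$, so $E\zeta(0)>0$. Define the Lipschitz functions

$$\lambda=(4f/f'^2)^{1/3},\qquad \sigma=(f\lambda)^{1/2},\qquad m=\sigma E\zeta(0).$$

**Definition 1** *For $h\in L^2$ let*

$$\mathcal E_n(h)=\frac12\int_0^1\!\!\int_0^1(h(x)-h(y))^2\kappa_n(x,y)\,dx\,dy,\qquad \kappa_n(x,y)=\frac{f(z)}{\varepsilon\lambda(z)}\,\rho\Big(\frac{x-y}{\varepsilon\lambda(z)}\Big),$$

*where $z=(x+y)/2$. For $h\in L^1$ with finite limits at $0$ and $1$ let*

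$$b(h)=m(0)h(0+)-m(1)h(1-)+\int_0^1hm'.$$

If $h$ has bounded variation, then $b(h)=-\int_{(0,1)}m\,dh$. In particular $b(h)\ne0$ if $h$ is bounded, monotone and not constant on $(0,1)$.

**Proposition 1** *The function $\rho$ is a continuous, even probability density, and $\rho(u)\le Ce^{-c|u|^3}$. There are constants $0<c<C<\infty$, depending only on $f$, such that for all large $n$ and all $h\in L^2$,*

$$c\,\omega(h,\varepsilon)^2\le\mathcal E_n(h)\le C\,\omega(h,\varepsilon)^2 .$$

Our first theorem shows that $\mathcal E_n(h)/n$ is the variance saved by the Grenander estimator. For $0<\delta<1/2$, let $\mathcal H_\delta$ consist of the Borel functions $h$ with $\|h\|_2\le1$ and $|h|\le1$ on $[0,\delta]\cup[1-\delta,1]$. Let $\operatorname{osc}_n(h)$ be the larger of the oscillations of $h$ on $(0,n^{-1/4})$ and on $(1-n^{-1/4},1)$.

**Theorem 1** *Assume Condition 1, and put $Q_n(h)=n\operatorname{Var}(P_nh)-n\operatorname{Var}(\hat P_nh)$. For every $0<\delta<1/2$ and $\theta>0$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and $h\in\mathcal H_\delta$,*

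$$|Q_n(h)-\mathcal E_n(h)|\le\theta\,\mathcal E_n(h)+C\big(n^{-2/3}+n^{-1/3}\operatorname{osc}_n(h)^2\big).$$

The bias, in contrast, has the same order for rough functions as for smooth ones.

**Theorem 2** *Assume Condition 1. Then $\|Ef_n-f\|_1=O(n^{-2/3})$, and $Ef_n-f=O(n^{-2/3})$ uniformly on compact subsets of $(0,1)$. If $h\in L^1$ has finite limits at $0$ and $1$, then*

$$n^{2/3}(E\hat P_nh-Ph)\to b(h).$$

Together these give the main result of the article.

**Theorem 3** *Assume Condition 1, and let $h\in L^2$ have finite limits at $0$ and $1$. Then*

$$R_n(h)=n^{-4/3}b(h)^2-n^{-1}\mathcal E_n(h)+o\big(n^{-4/3}+n^{-1}\mathcal E_n(h)\big).$$

We now describe the three regimes. The uniform central limit theorem of Nickl (2008) covers bounded subsets of $B^s_{pq}$, $1\le p,q\le\infty$, when

$$s>\max(1/p,1/2)\qquad\text{or}\qquad 1\le p<2,\ q=1,\ s=1/p.\tag{2}$$

Elements of these spaces are identified with their continuous versions.

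**Corollary 1** *Assume Condition 1. If $h\in L^2$ has finite limits at $0$ and $1$ and $\omega(h,r)=o(\sqrt r)$ as $r\to0$, then*

$$n^{4/3}R_n(h)\to b(h)^2.$$

*This applies to every $h\in B^s_{pq}$ under (2). If $s>\max(1/p,1/2)$, the convergence is uniform on bounded subsets of $B^s_{pq}$.*

**Corollary 2** *Assume Condition 1, and let $h\in L^2$ be bounded near $0$ and $1$.*

*(a) If $\omega(h,r)/\sqrt r\to\infty$ as $r\to0$, then $R_n(h)\sim-\mathcal E_n(h)/n$. In particular $R_n(h)<0$ for all large $n$. This applies to $h=1_A$ for every Borel set $A$ that is not almost everywhere equal to a finite union of intervals.*

*(b) For $0<s\le1/2$, one has $h\in B^s_{2\infty}$ if and only if $R_n(h)=O(n^{-1-2s/3})$.*

At smoothness exactly $1/2$, the form $\mathcal E_n$ measures a quadratic variation.

**Corollary 3** *Assume Condition 1, and let $h\in L^2$ have finite limits at $0$ and $1$. Suppose that the measures*

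$$\nu_z(dx)=z^{-1}(h(x+z)-h(x))^21_{[0,1-z]}(x)\,dx$$

*converge weakly on $[0,1]$ to a finite measure $\nu$ as $z\downarrow0$. Then*

$$n^{4/3}R_n(h)\to b(h)^2-\gamma\int\sigma^2d\nu,\qquad \gamma=\int_0^\infty u\rho(u)\,du>0.$$

*This applies to every $h$ of bounded variation, with $\nu=\sum_{0<t<1}(h(t+)-h(t-))^2\delta_t$.*

Both signs occur in Corollary 3, as one sees by varying $a$ in $h(x)=1_{[0,1/2]}(x)+ax$.

The results can also be read in terms of deficiency (Hodges and Lehmann (1970)). If $\operatorname{Var}h(X_1)>0$, the sample mean matches the risk of $\hat P_nh$ when it is given about $-n^2R_n(h)/\operatorname{Var}h(X_1)$ additional observations. For the mean of $P$, where $h(x)=x$, the Grenander estimator thus wastes a number of observations of order $n^{2/3}$. For bounded $h$ with $\omega(h,r)\asymp r^s$, $0<s<1/2$, it saves a number of order $n^{1-2s/3}$.

Condition 1 strengthens the assumptions of Nickl (2008) by asking that $f'$ be Lipschitz rather than continuous. We do not claim that this is the weakest possible condition.

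## 3 Proofs

Throughout, $n$ is large and $d(t)=\min(t,1-t)$. The constants $c,C$ are positive and may change from line to line. They may depend on $f$, on $\delta$ and on the order of a moment. A quantity is *negligible* if it is $O(n^{-p})$ for every $p$.

Let $\eta=(X_1,\dots,X_{n-1})$ and $N(t)=\#\{i<n:X_i\le t\}$. For $0<x\le1$ let $N^x=N+1_{[x,1]}$. Denote the least concave majorants on $[0,1]$ by $\hat N$ and $\hat N^x$, so that $n\hat F_n=\hat N^{X_n}$.

The *knots* of a majorant are $0$, $1$ and the points where its slope changes. The intervals between consecutive knots are its *blocks*. A majorant touches the underlying function at every knot. Between two points of contact, it coincides with the majorant of the restriction of that function to any interval containing both points.

We write $(a_t,b_t]$ for the block of $\hat F_n$ containing $t$, and $\tau$ for the first positive knot of $\hat F_n$. Further, $\mathcal Iv$ is the linear interpolant of a function $v$ at the knots of $\hat F_n$, and $D_n=\hat F_n-F_n$.

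The first two lemmas are versions of standard facts; compare Groeneboom, Hooghiemstra and Lopuhaä (1999) and Kulikov and Lopuhaä (2006).

**Lemma 1** *For each $t\in[0,1]$ there is a random variable $L(t)$, a function of $\eta$, with*

$$\Pr(L(t)>u\varepsilon)\le Ce^{-cu^3},\qquad u\geq0,$$

*that bounds the length of every interval containing $t$ on which $\hat N$ or some $\hat N^x$ is linear. For $p\ge1$ and $0<t<1$,*

$$ED_n(t)^p\le C\varepsilon^{2p},\qquad E\big[f_n(t)(b_t-a_t)\big]^p\le C\varepsilon^p,$$

*and $E|f_n(t)-f(t)|^p\le C\varepsilon^p$ if $d(t)\ge\varepsilon$.*

**Proof.** Put $g=N-(n-1)F$. The maximal form of Bernstein's inequality (Shorack and Wellner (1986), Chapter 11) gives

$$\Pr\Big(\sup_{|y-s|\le r}|g(y)-g(s)|\ge z\Big)\le C\exp\Big(-\frac{cz^2}{nr+z}\Big).\tag{3}$$

Suppose that $\hat N^x$ is linear on $[s-r,s+r]$, and let $a<b$ be the endpoints of the corresponding block. The mean slope of $N^x$ over $[a,s]$ is at most its mean slope over $[s,b]$. The corresponding mean slopes of $F$ are at least $f(s)+c(s-a)$ and at most $f(s)-c(b-s)$. Taking $y=a$ or $y=b$, we find that

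$$|g(y)-g(s)|+1\ge c(n-1)(y-s)^2\quad\text{for some } y \text{ with } |y-s|\ge r.\tag{4}$$

The same follows if $\hat N$ is linear on $[s-r,s+r]$. The event (4) does not involve $x$. For $r=j\varepsilon$, $j\ge1$, summing (3) over the shells $2^ir\le|y-s|\le2^{i+1}r$ bounds its probability by $Ce^{-cj^3}$.

An interval of length more than $4r$ that contains $t$ also contains $[s-r,s+r]$ for $s=t-r$ or $s=t+r$. We may therefore take $L(t)=4j\varepsilon$, where $j$ is the first positive integer for which (4) fails at both points. Points outside $[0,1]$ are disregarded.

Next let $B(t)=\sup_{|y-t|\le L(t)}|(F_n-F)(y)-(F_n-F)(t)|$. Splitting according to the value of $L(t)$, and using Cauchy–Schwarz and (3) for sample size $n$, we get $EB(t)^p\le C\varepsilon^{2p}$. Since $\hat F_n=\mathcal IF_n$ and $\mathcal IF\le F$, we have $0\le D_n(t)\le B(t)$. Also $f_n(t)(b_t-a_t)\le f(0)L(t)+2B(t)$.

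Finally, $f_n(t)$ lies between the mean slopes of $\hat F_n=F_n+D_n$ over $[t,t+\varepsilon]$ and over $[t-\varepsilon,t]$. This gives the last bound. ■

Put $w=\varepsilon\log n$. Applying Lemma 1 on a grid of mesh $\varepsilon$, we obtain an event $\Omega_\eta$, whose complement has negligible probability, on which all blocks of $\hat N$ and of all $\hat N^x$ have length at most $w$.

**Lemma 2** *Let $x_n\to x\in[0,1]$ with $d(x_n)/\varepsilon\to\infty$. Then $\varepsilon^{-2}ED_n(x_n)\to m(x)$ and, for every $u\in\mathbb R$,*

$$n\varepsilon\operatorname{Cov}\big(f_n(x_n),f_n(x_n+\varepsilon u)\big)\to\frac{f(x)}{\lambda(x)}\,\rho\Big(\frac u{\lambda(x)}\Big).$$

*The variables $\zeta(0)$ and $S(0)$ have moments of all orders.*

**Proof.** The local empirical process

$$u\mapsto\varepsilon^{-2}\{F_n(x_n+\varepsilon u)-F_n(x_n)-f(x_n)\varepsilon u\}$$

converges in law, uniformly on compact sets, to a Brownian motion of variance $f(x)$ with drift $f'(x)u^2/2$. This limit can be written as $\sigma\{W(u/\lambda)-(u/\lambda)^2\}$, with $\sigma,\lambda$ evaluated at $x$.

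By Lemma 1, on any fixed compact interval the majorant of the local process agrees, with probability arbitrarily close to one, with the majorant taken over a larger fixed interval. The same holds for the limit, whose contact points are unbounded in both directions. On a compact interval the majorant is a contraction in the supremum norm. Hence the majorants converge in law, uniformly on compact sets.

By stationarity, $V$ is almost surely differentiable at each fixed point, so the slopes converge as well. Thus $\varepsilon^{-2}D_n(x_n)\to_d\sigma\zeta(0)$, and the finite dimensional laws of $\varepsilon^{-1}(f_n-f)(x_n+\varepsilon u)$ converge to those of $(\sigma/\lambda)S(u/\lambda)$. Lemma 1 gives convergence of all moments, and $\sigma^2/\lambda^2=f/\lambda$. ■

The effect of one additional observation is described by $K(x,t)=\hat N^x(t)-\hat N(t)$ and its left derivative $k_\eta(x,t)$ in $t$. Define

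$$\alpha(t)=f(0)^{-1}E\big[f_n(0+)(1-t/\tau)_+\big],\qquad \beta(t)=EK(1,t).$$

**Lemma 3** *(a) $k_\eta(x,\cdot)$ is a probability density, and $k_\eta(x,y)\le n/y$. It vanishes outside $[a,b]$, where $a$ is the last knot of $\hat N^x$ in $[0,x)$ and $b$ is the first knot of $\hat N$ in $[x,1]$. Moreover $K(1,\cdot)$ is convex.*

*(b) For $0<t<1$ and every Lipschitz function $G$ on $[0,1]$,*

$$G(0)+\int_0^1EK(x,t)\,dG(x)=E\big[f_n(t)\,\mathcal I(G/f)(t)\big]-G(0)\alpha(t)+G(1)\beta(t).\tag{5}$$

**Proof.** (a) Clearly $0\le K\le1$. We have $\hat N^x(a)=N(a)\le\hat N(a)$, so both majorants touch at $a$, and $K(x,\cdot)=0$ on $[0,a]$. Likewise $\hat N(b)+1=N^x(b)\le\hat N^x(b)$, so $K(x,\cdot)=1$ on $[b,1]$.

On $[a,x]$ the function $\hat N^x$ is linear, so $K(x,\cdot)$ is convex there. On $[x,b]$ the function $\hat N$ is linear, so $K(x,\cdot)$ is concave there. Together with $0\le K\le1$, this shows that $K(x,\cdot)$ is nondecreasing, and convex if $x=1$. The slope of $\hat N^x$ at $y$ is at most $n/y$, which bounds $k_\eta$.

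(b) Extend the counting functions and their majorants as constants beyond $1$. For $z>0$ and $x+z\le1$ we have $N^{x+z}\le N^x\le N^{x+z}(\cdot+z)$, and the majorants inherit these inequalities. So $x\mapsto K(x,t)$ is Lipschitz on $(0,1]$ with constant $n/t$. Similarly $\hat N^x(t)\ge\hat N(t-x)+1$ for $x<t$, whence $K(0+,t)=1$.

For almost every sample, no observation equals $t$ and no three of the points $(0,0)$, $(X_{(i)},i/n)$ are collinear. The ranks of the knots are then unchanged by small movements of the observations. Differentiating the chord over $[a_t,b_t]$ with respect to its endpoints gives, for bounded $v$,

$$-\sum_{i=1}^nv(X_i)\frac{\partial\hat F_n(t)}{\partial X_i}=f_n(t)\big\{\mathcal Iv(t)-v(0)(1-t/\tau)_+\big\}.$$

The second term appears because the knot $0$ is not an observation. If $t>X_{(n)}$, both sides vanish.

By exchangeability, the left side has expectation $-E\int v(x)f(x)\,\partial_xK(x,t)\,dx$. Take $v=G/f$ and integrate by parts in $x$. Since $f_n(t)=f_n(0+)$ for $t\le\tau$, this gives (5). ■

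**Proof.** (Theorem 2) Taking $G=1$ in (5), we get

$$Ef_n-f=f\alpha-f\beta+e_n,\qquad e_n=-f\,E\big[f_n\{\mathcal I(1/f)-1/f\}\big].\tag{6}$$

As $1/f$ has a Lipschitz derivative, $|\mathcal I(1/f)-1/f|(t)\le C(b_t-a_t)^2$. Lemma 1 then gives $\sup|e_n|\le C\varepsilon^2$.

Next, $0\le\alpha(t)\le Ct^{-1}\Pr(L(t)>t)$ and $0\le\beta(t)\le\Pr(L(1)\ge1-t)$. So for each fixed $s>0$, the function $\alpha$ is uniformly negligible on $[s,1]$, and $\beta$ is uniformly negligible on $[0,1-s]$. This proves the bound on compact subsets of $(0,1)$.

Now $\int_0^t(Ef_n-f)=ED_n(t)$. Integrating (6) over $[s,t]\subset(0,1)$ and using Lemma 2, we find $\varepsilon^{-2}\int_s^te_n\to m(t)-m(s)$. The functions $\varepsilon^{-2}e_n$ are uniformly bounded, so

$$\varepsilon^{-2}\int he_n\to\int hm'\qquad\text{for every }h\in L^1.$$

Integrating (6) over $[0,1/2]$ and over $[1/2,1]$, and using $D_n(0)=D_n(1)=0$, we then obtain

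$$\varepsilon^{-2}\int_0^1f\alpha\to m(0),\qquad\varepsilon^{-2}\int_0^1f\beta\to m(1).\tag{7}$$

The nonnegative functions $f\alpha$ and $f\beta$ concentrate at $0$ and at $1$, respectively. The remaining assertions therefore follow from (6) and (7). ■

We turn to the variance. Let $J$ be uniform on $\{0,\dots,n-1\}$. Given $J$, let $\eta,\eta'$ be two samples of size $n-1$ that share their first $J$ observations and are otherwise independent. Let $X\sim P$ be independent of these. Given all this, draw $Y$ and $Y'$ independently from the densities $k_\eta(X,\cdot)$ and $k_{\eta'}(X,\cdot)$. The pair $(Y,Y')$ has the symmetric density

$$p_n(y,y')=E\int k_\eta(x,y)k_{\eta'}(x,y')f(x)\,dx,$$

whose marginal is the left-continuous function $q_n=nEf_n-(n-1)Ef_{n-1}$. Put

$$k_\eta h(x)=\int k_\eta(x,y)h(y)\,dy,\qquad U_\eta=P(k_\eta h).$$

For $h\in\mathcal H_\delta$, Lemma 3(a) gives

$$k_\eta|h|+k_\eta(h^2)\le Cn.\tag{8}$$

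The next lemma is the usual martingale formula for a covariance; a related representation is used by Chatterjee (2008).

**Lemma 4** *For $h\in\mathcal H_\delta$ and $y,y'\in(0,1]$,*

$$n\operatorname{Var}(\hat P_nh)=E[h(Y)h(Y')]-E[U_\eta U_{\eta'}],\tag{9}$$

$$n\operatorname{Cov}(f_n(y),f_n(y'))\le p_n(y,y').\tag{10}$$

**Proof.** Fix $0\le i<n$ and, for this computation, let $\eta$ be the sample with $X_{i+1}$ deleted. Then $n\hat P_nh$ is a function of $\eta$ plus $k_\eta h(X_{i+1})$. Its $(i+1)$-th martingale difference is therefore $g_i(X_{i+1})-Pg_i$, where $g_i=E[k_\eta h\mid X_1,\dots,X_i]$. This difference has second moment

$$E[Pg_i^2]-E[(Pg_i)^2]=E[h(Y)h(Y')\mid J=i]-E[U_\eta U_{\eta'}\mid J=i].$$

Summing over $i$ gives (9).

The same computation applies to the covariance of the bounded variables $nf_n(y)$ and $nf_n(y')$, with $k_\eta(\cdot,y)$ and $k_\eta(\cdot,y')$ in place of $k_\eta h$. The subtracted term is then nonnegative, because $k_\eta\ge0$. This gives (10). ■

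**Lemma 5** *One has $q_n-f=H_1'+H_2'$ almost everywhere, where $H_1,H_2$ are absolutely continuous, $H_1(0)=H_1(1)=0$, and*

$$|H_1|\le C\varepsilon^2,\qquad|H_1'|\le C\varepsilon,\qquad\|H_2'\|_1\le C\varepsilon^2,\qquad|H_2'(t)|\le C\varepsilon^2/d(t).$$

*In particular $|q_n(t)-f(t)|\le C\varepsilon$ whenever $d(t)\ge\varepsilon$.*

**Proof.** Taking $G=F-F(t)$ in (5) gives $\int_0^t(q_n-f)=H_1(t)+H_2(t)$, where

$$H_1=E[f_n\psi],\qquad H_2=F\alpha+(1-F)\beta,$$

and, on each block $(a,b]$ of $\hat F_n$,

$$\psi(t)=\frac{b-t}{b-a}\cdot\frac{F(a)-F(t)}{f(a)}+\frac{t-a}{b-a}\cdot\frac{F(b)-F(t)}{f(b)} .$$

The function $\psi$ vanishes at $a$ and $b$, and

$$\psi''(t)=\frac{2f(t)}{b-a}\Big(\frac1{f(a)}-\frac1{f(b)}\Big)-f'(t)\,\mathcal I(1/f)(t)$$

is bounded by a constant. Thus $|\psi|\le C(b-a)^2$ and $|\psi'|\le C(b-a)$. Since $f_n$ is constant on blocks, $f_n\psi$ is absolutely continuous on $[0,1]$, with derivative $f_n\psi'$. Lemma 1 and Fubini's theorem give the claims about $H_1$.

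The function $\alpha$ is convex and nonincreasing. Hence

$$\int F|\alpha'|\le\int f\alpha,\qquad t\alpha(t)\le\int\alpha,\qquad t|\alpha'(t)|\le2\alpha(t/2).$$

By Lemma 3(a), $\beta$ is convex and nondecreasing, so it satisfies the reflected inequalities. The claims about $H_2$ now follow from (7). The last assertion holds at every such $t$ by left continuity. ■

**Lemma 6** *Let $A,A'$ be disjoint intervals of $P$-measure at most $p\le1/2$. Suppose that a statistic $\xi$ of the sample agrees, off an event of probability at most $\pi$, with a function of $(X_i1_A(X_i))_i$. Suppose the same of $\xi'$ and $A'$. Then*

$$|\operatorname{Cov}(\xi,\xi')|\le2p\,(E\xi^2E\xi'^2)^{1/2}+C\pi^{1/4}(E\xi^4E\xi'^4)^{1/4}.$$

**Proof.** Let $\tilde\xi$ be the conditional expectation of $\xi$ given $(X_i1_A(X_i))_i$, and let $\xi^*$ be a conditionally independent copy of $\xi$. Then

$$E(\xi-\tilde\xi)^2\le E(\xi-\xi^*)^2\le C(\pi E\xi^4)^{1/2}.$$

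The same applies to $\xi'$, so it suffices to bound the correlation of $\tilde\xi$ and $\tilde\xi'$ by $2p$.

If $g$ vanishes off $A$ and $g'$ vanishes off $A'$, then $\operatorname{Cov}(g(X),g'(X))=-Pg\,Pg'$. Also $\operatorname{Var}g(X)\ge(Pg)^2(1-p)/p$, and likewise for $g'$. So the maximal correlation of $X1_A(X)$ and $X1_{A'}(X)$ is at most $p/(1-p)\le2p$. By Witsenhausen (1975), the maximal correlation between the vectors of first and of second coordinates of independent pairs is the largest of the maximal correlations of the pairs. This completes the proof. ■

We will also use a discretization. Divide $[0,1]$ into $\lceil1/\varepsilon\rceil$ consecutive cells $A_j$ of equal length $\ell\in[\varepsilon/2,\varepsilon]$. Let $h_j$ be the mean of $h$ on $A_j$, let $\bar h=\sum h_j1_{A_j}$, and abbreviate $\omega=\omega(h,\varepsilon)$. Jensen's inequality and $\omega(h,ir)\le i\,\omega(h,r)$ give

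$$\|h-\bar h\|_2\le\omega,\qquad\ell\sum_j(h_{j+i}-h_j)^2\le i^2\omega^2.\tag{11}$$

Consequently, if a measure $\Pi$ on $[0,1]^2$ has marginals $\Pi_1,\Pi_2$ and satisfies $\Pi(A_i\times A_j)\le\varepsilon v_{|i-j|}$, then

$$\int(h(x)-h(y))^2d\Pi\le3\int(h-\bar h)^2d(\Pi_1+\Pi_2)+12\,\omega^2\sum_{i\ge1}i^2v_i.\tag{12}$$

By Lemma 3(a), $Y$ lies within distance $L(X)$ of $X$, and $Y'$ satisfies the analogous bound for $\eta'$. Conditioning on $X$, and using Lemma 1 and Cauchy–Schwarz, we get

$$\Pr(X\in A_i,Y\in A_j)+\Pr(Y\in A_i,Y'\in A_j)\le C\varepsilon e^{-c|i-j|^3}.\tag{13}$$

**Proof.** (Proposition 1) The process $S$ is stationary, almost surely continuous at each fixed point, and has a finite fourth moment. So $\rho$ is even and continuous.

Fix $u>0$. If $L(t)\le\varepsilon u/3$, then $f_n(t)$ can be computed from the observations within distance $\varepsilon u/3$ of $t$. Apply Lemma 6 to $\varepsilon^{-1}(f_n-f)(t)$ at $t=1/2$ and $t=1/2+\varepsilon u$, and let $n\to\infty$. Lemmas 1 and 2 yield $|\rho(u)|\le Ce^{-c|u|^3}$.

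Since $\int_0^TS=W(T)+\zeta(T)-\zeta(0)$, we have

$$\int(T-|u|)_+\,\rho(u)\,du=\operatorname{Var}\int_0^TS=T+O(\sqrt T)\qquad(T\to\infty).$$

Hence $\int\rho=1$, and in particular $\rho(0)>0$.

Now let $y_n\to y$ with $d(y_n)/\varepsilon\to\infty$. Put

$$\phi_n(u)=\varepsilon p_n(y_n,y_n+\varepsilon u),\qquad\phi(u)=\frac{f(y)}{\lambda(y)}\,\rho\Big(\frac u{\lambda(y)}\Big),$$

with $\phi_n(u)=0$ if $y_n+\varepsilon u\notin(0,1]$. By (10) and Lemma 2, $\liminf\phi_n\ge\max(\phi,0)$ pointwise. By Lemma 5,

$$\int\phi_n=q_n(y_n)\to f(y)=\int\phi.$$

Fatou's lemma forces $\phi\ge0$, so $\rho$ is a probability density.

The same facts give $\int(\phi-\phi_n)_+\to0$ by dominated convergence, and hence $\int|\phi_n-\phi|\to0$. Dominated convergence also shows that $\varepsilon\kappa_n(y_n,y_n+\varepsilon\,\cdot)$, extended by zero, tends to $\phi$ in $L^1(\mathbb R)$. These arguments apply along subsequences as well, so we record for later use that

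$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{d(y)\ge M\varepsilon}\int_0^1|p_n(y,y')-\kappa_n(y,y')|\,dy'=0.\tag{14}$$

The upper bound for $\mathcal E_n$ follows from (11), (12) and

$$0\le\kappa_n(x,y)\le C\varepsilon^{-1}e^{-c|x-y|^3/\varepsilon^3}.\tag{15}$$

For the lower bound, choose a small constant $c_0>0$ such that $\kappa_n\ge c/\varepsilon$ when $|x-y|\le2r$, where $r=c_0\varepsilon$. For $0<z\le r$, average the inequality

$$(h(x+z)-h(x))^2\le2(h(x)-h(y))^2+2(h(x+z)-h(y))^2$$

over $y\in[x-r,x+r]\cap[0,1]$, and integrate in $x$. This gives

$$\omega(h,r)^2\le\frac4r\iint_{|x-y|\le2r}(h(x)-h(y))^2\,dx\,dy\le C\mathcal E_n(h).$$

Finally, $\omega\le\lceil1/c_0\rceil\,\omega(h,r)$. ■

**Proof.** (Theorem 1) Subtracting a constant from $h$ changes none of the quantities in the theorem. We may thus assume that $Ph=0$ and that $h$ lies in a fixed multiple of $\mathcal H_\delta$. Since $Y$ and $Y'$ have the same law, (9) gives

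$$Q_n(h)=\tfrac12E(h(Y)-h(Y'))^2-\int h^2(q_n-f)+E[U_\eta U_{\eta'}]=(i)-(ii)+(iii).$$

*Step 1: the term (ii).* The functions $h$ and $h-\bar h$ are uniformly bounded in $L^2$, and uniformly bounded where $d(t)\le\delta/2$. The two bounds on $H_2'$ in Lemma 5 therefore give

$$\int\big(|h|+h^2+(h-\bar h)^2\big)|H_2'|\le C\varepsilon^2.\tag{16}$$

For $H_1$ we use summation by parts, Cauchy–Schwarz and (11):

$$\Big|\int h^2H_1'\Big|\le C\varepsilon\|h^2-\bar h^2\|_1+C\varepsilon^2\sum_j|h_{j+1}^2-h_j^2|\le C\varepsilon\omega .$$

Hence $|(ii)|\le C(\varepsilon\omega+\varepsilon^2)$.

*Step 2: the term (iii).* We have $|(iii)|\le EU_\eta^2$. By Lemma 5 and (16), $|EU_\eta|=|\int h(q_n-f)|\le C\varepsilon$. To bound the variance, write

$$U_\eta=\sum_jU_j,\qquad U_j=\int_{A_j}(k_\eta h-h)f.$$

Cauchy–Schwarz gives $EU_j^2\le C\varepsilon E[(h(Y)-h(X))^2;\,X\in A_j]$. Apply (12) to the law of $(X,Y)$, using (13), Lemma 5 and (16). This yields

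$$\sum_jEU_j^2\le C\varepsilon(\omega^2+\varepsilon^2).$$

On $\Omega_\eta$, for $x\in A_j$, the density $k_\eta(x,\cdot)$ vanishes outside $[x-w,x+w]$. On that interval both $\hat N$ and $\hat N^x$ agree with the majorants taken over the $2w$-neighbourhood of $A_j$ in $[0,1]$. So, off an event of negligible probability, $U_j$ is a function of the observations in this neighbourhood. By (8), $|U_j|\le Cn$.

Each neighbourhood meets at most $C\log n$ others. We use Cauchy–Schwarz for pairs that meet, and Lemma 6 with $p=Cw$ for the remaining pairs. Up to a negligible term,

$$\operatorname{Var}U_\eta\le C\log n\sum_jEU_j^2+Cw\Big(\sum_j(EU_j^2)^{1/2}\Big)^2\le C\log n\sum_jEU_j^2.$$

Thus $|(iii)|\le C(\varepsilon\log n)\,\omega^2+C\varepsilon^2$.

*Step 3: the term (i).* We have

$$|(i)-\mathcal E_n(h)|\le\frac12\iint(h(y)-h(y'))^2\,|p_n-\kappa_n|(y,y')\,dy\,dy'.$$

Fix $\theta'>0$. By (14) there is an $M$ such that, for large $n$, the restriction of the symmetric kernel $|p_n-\kappa_n|$ to the square $[M\varepsilon,1-M\varepsilon]^2$ has marginal densities at most $\theta'$. By (13) and (15), we can apply (12) to this restriction with $v_i=\min(\theta',Ce^{-ci^3})$. The square therefore contributes at most

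$$C\omega^2\Big(\theta'+\sum_{i\geq1}i^2\min(\theta',Ce^{-ci^3})\Big).$$

By Proposition 1, this is at most $(\theta/2)\mathcal E_n(h)$ if $\theta'$ is small enough.

Outside the square we treat $p_n$ and $\kappa_n$ separately, and by symmetry we may assume $d(y)<M\varepsilon$. By Lemma 5, the event $d(Y)<M\varepsilon$ has probability at most $CM\varepsilon$. On its intersection with $\Omega_\eta\cap\Omega_{\eta'}$ we have $|Y-Y'|\le2w$, so both points lie within $n^{-1/4}$ of the same endpoint. By (8), the complement of $\Omega_\eta\cap\Omega_{\eta'}$ makes a negligible contribution to $E(h(Y)-h(Y'))^2$. So $p_n$ contributes at most $CM\varepsilon\operatorname{osc}_n(h)^2+C\varepsilon^2$. The same bound for $\kappa_n$ follows from (15), on splitting at $|y-y'|=2w$.

It remains to combine the three steps. By Proposition 1 and Young's inequality, the terms $C\varepsilon\omega$ and $C(\varepsilon\log n)\omega^2$ add up to at most $(\theta/2)\mathcal E_n(h)+C_\theta\varepsilon^2$ for large $n$. The theorem follows. ■

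**Proof.** (Theorem 3) The values of $h$ at the two endpoints are irrelevant, so we may assume that a nonzero multiple of $h$ lies in some $\mathcal H_\delta$. Also $\operatorname{osc}_n(h)\to0$. Since $\theta$ is arbitrary, Theorem 1 gives $Q_n(h)=\mathcal E_n(h)+o(\mathcal E_n(h)+\varepsilon)$. Insert this and Theorem 2 into

$$R_n(h)=(E\hat P_nh-Ph)^2-Q_n(h)/n.\tag{17}$$

■

**Proof.** (Corollary 1) The first claim follows from Theorem 3 and Proposition 1. Under (2), $B^s_{pq}\subset B^{1/2}_{21}$ (Triebel (1983), Theorem 3.3.1). Functions in the latter space are continuous and satisfy $\int_0^1\omega(h,r)r^{-3/2}dr<\infty$, which implies $\omega(h,r)=o(\sqrt r)$.

If $s>\max(1/p,1/2)$, a bounded subset $\mathcal H$ of $B^s_{pq}$ is bounded in $B^{s'}_{2\infty}$ for some $s'\in(1/2,1)$. It is therefore bounded in a Hölder space. Theorem 1 and Proposition 1 then give $\sup_{\mathcal H}|Q_n|=o(\varepsilon)$. By Theorem 2, the signed measures $\varepsilon^{-2}(E\hat P_n-P)$ are bounded in total variation and converge weakly. They thus converge uniformly on $\mathcal H$, which is relatively compact in $C([0,1])$. Now use (17). ■

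**Proof.** (Corollary 2) By Theorem 2, the bias is $O(\varepsilon^2)$. So Theorem 1 and (17) give, for each $\theta>0$ and all large $n$,

$$|nR_n(h)+\mathcal E_n(h)|\le\theta\,\mathcal E_n(h)+C_{\theta,h}\,\varepsilon .$$

With Proposition 1, this proves (b) and the first claim in (a).

Suppose next that $h=1_A$ and that $\omega(h,r)^2/r$ stays bounded along some sequence $r\to0$. Since $(h(x+z)-h(x))^2=|h(x+z)-h(x)|$, the averages $r^{-1}\int_x^{x+r}h$ have uniformly bounded variation on $[0,1-r]$ along this sequence. By Helly's theorem, $h$ agrees almost everywhere with a function of bounded variation. Then $A$ is almost everywhere equal to a finite union of intervals. ■

**Proof.** (Corollary 3) A change of variables gives

$$\frac{\mathcal E_n(h)}{\varepsilon}=\int_0^{1/\varepsilon}u\int\varepsilon\kappa_n(x,x+\varepsilon u)\,\nu_{\varepsilon u}(dx)\,du .$$

For fixed $u$, the inner integrand converges, uniformly in $x$, to the continuous function $(f(x)/\lambda(x))\rho(u/\lambda(x))$. The masses of the $\nu_z$ are bounded. By (15) and dominated convergence, $\mathcal E_n(h)/\varepsilon\to\gamma\int f\lambda\,d\nu$, and Theorem 3 applies.

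For a step function, the stated form of $\nu$ is immediate. A function of bounded variation is almost everywhere the sum of a step function and a function $g$ whose jumps are at most $\theta$ and whose variation is at most that of $h$. The mass of the measure $\nu_z$ associated with $g$ is at most $2\theta$ times this variation for small $z$. The claim follows from Cauchy–Schwarz on letting $\theta\to0$. ■
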